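# Optimal Weighting for Active Measurement: Beyond the Factor 9/8

Claude

*Autonomous unpublished manuscript*

## Abstract

Active measurement estimates a total by averaging unbiased estimates whose variances fall at an unknown rate. Hamilton et al. showed that, under a power-law variance model, a square root weighting has at most $9/8$ times the variance of oracle inverse-variance weighting. We determine the best possible constant, $\rho_*\approx1.1159$. Our weights are exactly minimax at every sample size, even against nonlinear unbiased combinations, and their guarantee extends to all concave learning curves. We then show that the factor drops to $1+o(1)$, with exact unbiasedness and for any bounded range of nonnegative exponents, when the power law holds conditionally and a moment of order above two is bounded. We find the optimal order of the remainder. With $t$ samples and kurtosis at most $\kappa$, it is $(\kappa/t)\log^3(t/\kappa)$.

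## 1 Introduction

An AI model can make a scientific count much cheaper by directing a human to the units worth labeling. In the active measurement framework of Hamilton et al. [1], each label gives an unbiased estimate of the total and also improves the model. Later estimates therefore deserve more weight, but how much more is unknown.

Suppose, for example, that a detector is used to count birds in a large image. If retraining does not help, the estimates should be weighted almost equally. If their variance falls like $1/\tau$ at step $\tau$, the weights should grow linearly. The main weighting guarantee of [1], its Proposition 4, says that a square root compromise costs at most a factor $9/8$ in variance for every power law between these cases. Weighting by estimated variances can do better in experiments, but introduces bias.

We improve this guarantee in two ways, each with a matching lower bound.

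- **With second moments only.** Replacing $\sqrt\tau$ by $\tau/(\tau+k)$, for a computable $k$, lowers the constant to $\rho_*\approx1.1159$ under a weaker hypothesis (Proposition 1). No unbiased combination has a better worst case, at any sample size (Proposition 2).
- **With a conditional power law and a higher moment.** Learned weights attain the factor $1+o(1)$ and remain exactly unbiased, even if the variance model is wrong (Proposition 3). Their excess variance has the optimal order in both the sample size and the moment bound (Proposition 4).

## 2 Active measurement

A set $\Omega$ of $N$ units has unknown values $f(s)\ge0$. Write $F(S)=\sum_{s\in S}f(s)$. The target is $\mu=F(\Omega)$. At step $\tau\le t<N$, the units in $\mathcal D_\tau$ have been labeled. A new unit $s_\tau$ is drawn from a positive distribution $q_\tau$ on $\Omega\setminus\mathcal D_\tau$, giving
$$\hat F_\tau=F(\mathcal D_\tau)+f(s_\tau)/q_\tau(s_\tau).$$
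If $\mathcal H_{\tau-1}$ is the history before this draw, then
$$\mathbb E[\hat F_\tau\mid\mathcal H_{\tau-1}]=\mu. \tag{1}$$
We use no other property of the sampler, and we assume that the variances are positive and finite. By (1) the estimates are uncorrelated. The variance of their best fixed weighted average, and the inefficiency of an estimator $T$, are
$$\mathrm{Var}_{\rm opt}=\Big(\sum_{\tau\le t}\frac1{\mathrm{Var}[\hat F_\tau]}\Big)^{-1},\qquad R(T)=\frac{\mathrm{Var}[T]}{\mathrm{Var}_{\rm opt}}.$$

A known positive sequence $w_\tau$ models the shrinking sample space. The standard choice is the LURE sequence $w_\tau=1/((N-\tau)(N-\tau+1))$ [3]. Proposition 4 of [1] states that if $w$ is non-decreasing and $\mathrm{Var}[\hat F_\tau]\propto\tau^{-y}/w_\tau$ with $y\in[0,1]$, then weights proportional to $\alpha^{\rm COMB}_\tau=w_\tau\sqrt\tau$ give $R\le9/8$.

Our lower bounds allow more than weighted averages. Call $T:[0,\infty)^t\to\mathbb R$ an *unbiased combination* if $\mathbb E\,T(\hat F_1,\dots,\hat F_t)=\mu$ for every $\mu$ and every nonnegative, finitely supported sequence satisfying (1).

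## 3 Related work

Owen and Zhou [2] proved the $9/8$ bound for $w\equiv1$ and showed that $\sqrt\tau$ is minimax among power weights. They asked for minimax weights over a well-motivated convex set of variance sequences. Propositions 1 and 2 give such a set and its weights. Among later methods for sampling without replacement, Pro-Active Inference [4] adds a regression adjustment and weights the steps equally. Its estimates satisfy (1), so our upper bounds also apply to them under the corresponding variance models.

Weights based on estimated variances appear in [1, 5], without exact unbiasedness. Hadad et al. [6] note that predictable weights summing to one preserve unbiasedness. They use stick-breaking with power-law forecasts to stabilize variance, and our construction adapts that idea. Hu et al. [7] use predictable weights to approach an oracle allocation across benchmark questions under a known prior. These works do not give the minimax cost of an unknown decay exponent.

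Several of our tools are standard. We use sign-change comparisons as in [8], a scale estimator in the style of Catoni [9], and the van Trees inequality [10]. The representation in Lemma 1 parallels the one for test martingales in [11].

## 4 Weighting schemes

**Concave learning curves.** Write $\mathrm{Var}[\hat F_\tau]=1/(w_\tau p_\tau)$. We call the positive sequence $p$ a *concave learning curve* if
$$p_1\ge p_2-p_1\ge p_3-p_2\ge\dots\ge p_t-p_{t-1}\ge0. \tag{2}$$
Thus labels improve precision, with diminishing returns. The class contains $p_\tau\propto\tau^y$ for $y\in[0,1]$, as well as linear progress followed by a plateau. The map $(p,p')\mapsto(1/p+1/p')^{-1}$ is increasing and concave, so the corresponding variance sequences form a convex cone. In particular, the class includes power laws with an error floor, $1/p_\tau=A+B\tau^{-y}$.

**Minimax weights.** Fix $t\ge2$. Let $\langle\cdot\rangle$ denote the average over $\tau\le t$ with probabilities $\pi_\tau\propto w_\tau$. Put
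$$x_\tau=\frac{\tau}{\langle\tau\rangle},\qquad H(\lambda)=\Big\langle\frac{x}{\lambda x+1-\lambda}\Big\rangle .$$
The function $H$ is strictly convex on $[0,1]$, and $H(0)=H(1)=1$. It therefore has a unique minimizer $\lambda_t\in(0,1)$, which can be found by bisection on $H'$. Define
$$\alpha_\tau^{\rm MM}=\frac{w_\tau\,\tau}{\tau+k_t},\qquad k_t=\frac{1-\lambda_t}{\lambda_t}\langle\tau\rangle,\qquad \rho_t(w)=\frac1{H(\lambda_t)}.$$
Let $\hat F^{\rm MM}_{1:t}$ be the average with these weights, normalized to sum to one. The weights do not affect sampling, so they can be recomputed for each $t$.

Let $\xi_*\approx0.2876$ be the unique positive root of the first equation below, and define $\rho_*$ by the second:
$$\log\Big(1+\frac1\xi\Big)=\frac{3+4\xi}{(1+\xi)(1+4\xi)},\qquad \rho_*=1+\frac{\xi_*}{(1+2\xi_*)^2}\approx1.1159. \tag{3}$$

**Proposition 1.** *For every positive $w$ and every concave learning curve, $R(\hat F^{\rm MM}_{1:t})\le\rho_t(w)$. If $w$ is non-decreasing, then*
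$$\rho_t(w)\le\rho_*<9/8,$$
*and $\rho_t(w)\to\rho_*$ when $t\to\infty$ and $w_t/w_1\to1$.*

For LURE, the limit applies when $t\to\infty$ and $t/N\to0$. The next result shows that the bound is exact, already for the two extreme power laws.

**Proposition 2.** *For every $t\ge2$, positive $w$ and unbiased combination $T$,*
$$\sup R(T)\ge\rho_t(w),$$
*where the supremum is over independent, nonnegative, finitely supported estimates with a common mean and $\mathrm{Var}[\hat F_\tau]\propto\tau^{-y}/w_\tau$, $y\in\{0,1\}$. Among fixed weighted averages, only $\hat F^{\rm MM}_{1:t}$ attains equality. In particular, $\alpha^{\rm COMB}$ has a strictly larger worst case for every $t\ge3$.*

## 5 Variance estimation and learned weights

The obstacle in Proposition 2 is that variance can come from events too rare to observe. A moment bound removes this obstacle.

**Assumptions.** Let $\sigma_\tau^2=\mathrm{Var}[\hat F_\tau\mid\mathcal H_{\tau-1}]$. Fix $r\in(1,2]$, $\kappa\ge1$ and $Y\ge1$. For unknown constants $v>0$, $y\in[0,Y]$ and $\varepsilon\ge0$, consider the almost sure conditions
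$$e^{-\varepsilon}\le\frac{\sigma_\tau^2}{v\tau^{-y}/w_\tau}\le e^{\varepsilon},\qquad \mathbb E\big[|\hat F_\tau-\mu|^{2r}\mid\mathcal H_{\tau-1}\big]\le\kappa^{r-1}\sigma_\tau^{2r}. \tag{4}$$
For $r=2$, $\kappa$ bounds the conditional kurtosis. Conditions of this form, with $\varepsilon=0$ and $Y=1$, are used in [1, §A.5] to illustrate its central limit theorem. Set
$$\gamma=1-\frac1r,\qquad \delta_n=\Big(\frac\kappa n\Big)^\gamma,\qquad \Delta=\begin{cases}(\kappa/t)^{2\gamma},&1<r<2,\\ (\kappa/t)\log^3(t/\kappa),&r=2.\end{cases}$$

**Estimating the exponent.** Differences of consecutive estimates remove the unknown mean. Define
$$Z_j=\frac{(\hat F_{2j}-\hat F_{2j-1})^2}{1/w_{2j}+1/w_{2j-1}}.$$
Let $\hat m_n$ be the solution $m>0$ of
$$\sum_{j=n+1}^{2n}\log\Big(1+\frac{Z_j}{n\delta_nm}\Big)=\frac1{\delta_n}, \tag{5}$$
with $\hat m_n=0$ if all these $Z_j$ vanish. For $\tau\ge16$, take $n=\lfloor(\tau-1)/8\rfloor$ and let $\hat y_\tau$ be $\log_2(\hat m_n/\hat m_{2n})$ clipped to $[0,Y]$. Set $\hat y_\tau=0$ if either scale estimate is zero. This uses only estimates from before step $\tau$.

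**Algorithm 1 (learned weights).** Put $h=\lceil t/2\rceil$, $M_1=1$, and
$$\beta_\tau(x)=\frac{w_\tau\tau^x}{\sum_{j=\tau}^tw_jj^x}.$$
For $\tau=1,\dots,t$:

1. Set $b_\tau=0$ if $\tau\le t\Delta$, and $b_\tau=\beta_\tau(\hat y_{\min(\tau,h)})$ otherwise.
2. Assign the weight $\bar\alpha_\tau=b_\tau M_\tau$, and keep the mass $M_{\tau+1}=(1-b_\tau)M_\tau$.

Return $\hat F^{\rm LRN}_{1:t}=\sum_{\tau\le t}\bar\alpha_\tau\hat F_\tau$.

**Proposition 3.** *There is $C=C(r,Y)$ such that the following holds for $t\ge C\kappa$ and non-decreasing $w$. The estimator $\hat F^{\rm LRN}_{1:t}$ is unbiased under (1) alone. Suppose also that (4) holds for $t\Delta/8<\tau\le t$, with $\varepsilon\le1/24$, and that $w_\tau\mathrm{Var}[\hat F_\tau]\ge e^{-\varepsilon}vt^{-y}$ for the earlier steps. Then*
$$R(\hat F^{\rm LRN}_{1:t})\le1+C(\Delta+\varepsilon).$$

The condition on earlier steps is automatic if (4) holds throughout. The result also covers saturation. If $w_\tau\sigma_\tau^2=A+B\tau^{-s}$ with fixed $A,B,s>0$, and the moment bound holds with fixed $\kappa$, then we may take $y=0$ and $\varepsilon\to0$, because $t\Delta\to\infty$. Hence $R\to1$ in this case too.

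**Proposition 4.** *There are $c,C>0$, depending only on $r$, with the following property. Let $\kappa\ge4$, $t\ge C\kappa$ and $w_1\le\dots\le w_t\le4w_1$. For every unbiased combination $T$, there are independent, nonnegative, finitely supported estimates satisfying (1) and (4) for all $\tau$, with $\varepsilon=0$ and $y\in[0,1]$, for which*
$$R(T)\ge1+c\Delta.$$

LURE satisfies the condition on $w$ whenever $t\le N/2$. In the setting of Proposition 4, the minimax ratio is therefore $1+\Theta(\Delta)$. In particular, all three logarithms are necessary when $r=2$.

## 6 Conclusions, Limitations, Future Work

With only a variance model, the optimal replacement for $9/8$ is $\rho_*$. This gain is numerically small, and no unbiased combination can increase it. With a conditional model and a moment bound, the entire constant-factor loss can be removed without bias.

We have not run experiments or optimized the constants in Proposition 3, so the learned weights may need large budgets to beat fixed ones. The lower bounds concern functions of the step estimates that are unbiased under (1). They do not rule out gains from using the labels and proposals in other ways. Finally, concavity cannot replace the power law in Proposition 3, as the remark in §A.2 shows. We leave open the best constant for concave learning curves under a moment bound.

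## A Proof of the theoretical results

### A.1 Proof of Proposition 1 (minimax weights)

Write $\lambda=\lambda_t$, $H=H(\lambda_t)$, and
$$\varphi(x)=\frac{x}{\lambda x+1-\lambda},\qquad g(x)=\frac{x}{(\lambda x+1-\lambda)^2}.$$
The weights are proportional to $w_\tau\varphi(x_\tau)$, and $\langle\varphi\rangle=H$. Hence
$$R(\hat F^{\rm MM}_{1:t})=\langle gx/p\rangle\langle p\rangle/H^2. \tag{6}$$

**A comparison inequality.** The equation $H'(\lambda_t)=0$ reads $\langle gx\rangle=\langle g\rangle$. Since $\varphi=g\cdot(\lambda x+1-\lambda)$, both averages equal $H$. As $\langle x\rangle=1$, it follows that $\langle(g-H)A\rangle=0$ for every affine function $A$ of $x$.

On $x>0$, the sign of $g-H$ is that of the concave quadratic $x-H(\lambda x+1-\lambda)^2$. Because $\langle g-H\rangle=0$, this quadratic is either positive at some $x_\tau$ or zero at all of them. In both cases it has two distinct real roots.

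Given a convex $\psi:\mathbb R\to\mathbb R$, let $A$ agree with $\psi$ at those roots. Then $\psi\le A$ between the roots and $\psi\ge A$ outside them, so $(g-H)(\psi-A)\le0$. Averaging gives
$$\langle g\psi\rangle\le H\langle\psi\rangle. \tag{7}$$

**Concave curves.** First take $p=\min(x,b)$ with $b>0$. Then $\psi=x/p=\max(1,x/b)$ is convex, and $p$ and $\psi$ are both non-decreasing. By (7) and Chebyshev's sum inequality,
$$\langle gx/p\rangle\langle p\rangle\le H\langle\psi\rangle\langle p\rangle\le H\langle\psi p\rangle=H.$$

For general $p$ satisfying (2), put $d_k=p_k-p_{k-1}$, with $p_0=d_{t+1}=0$. Then
$$p_\tau=\sum_{k=1}^t(d_k-d_{k+1})\min(\tau,k),$$
and the coefficients are nonnegative. After normalizing every curve to have average one, $p$ is a convex combination of the curves just treated. Since $p\mapsto\langle gx/p\rangle$ is convex, (6) gives $R\le1/H=\rho_t(w)$.

**The uniform bound.** Let $w$ be non-decreasing. Put $W_\tau=\sum_{j\le\tau}w_j$ and $z_\tau=(W_{\tau-1}+W_\tau)/W_t$. Thus $z_\tau$ is the average of $2u$ over the interval $[W_{\tau-1}/W_t,W_\tau/W_t]$, which has length $\pi_\tau$. In particular, $\langle z\rangle=1$.

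Both $W_\tau/\tau$ and $W_{\tau-1}/\tau$ are non-decreasing, so $z_\tau/x_\tau$ is non-decreasing. Therefore $z-x$ has average zero, is nonpositive up to some index, and is nonnegative afterwards. Since $\varphi'(x_\tau)$ decreases, $\langle\varphi'(x)(z-x)\rangle\le0$. Concavity of $\varphi$ now gives
$$\int_0^1\varphi(2u)\,du\le\langle\varphi(z)\rangle\le\langle\varphi(x)\rangle+\langle\varphi'(x)(z-x)\rangle\le H.$$

With $\xi=(1-\lambda)/(2\lambda)$, the integral equals $G(\xi)=(1+2\xi)(1-\xi\log(1+1/\xi))$. Differentiation gives $G'(\xi)=-(1+4\xi)\Phi(\xi)$, where
$$\Phi(\xi)=\log\Big(1+\frac1\xi\Big)-\frac{3+4\xi}{(1+\xi)(1+4\xi)},\qquad \Phi'(\xi)=\frac{2\xi-1}{\xi(1+\xi)^2(1+4\xi)^2}.$$
Since $\Phi(0+)=\infty$ and $\Phi(\infty)=0$, the function $\Phi$ has exactly one zero $\xi_*$. This zero is less than $1/2$ and minimizes $G$. Substitution gives
$$G(\xi_*)=\frac{(1+2\xi_*)^2}{(1+\xi_*)(1+4\xi_*)}=\frac1{\rho_*}.$$
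Thus $\rho_t(w)\le\rho_*$. Also $\rho_*<9/8$, because $(1+2\xi)^2>8\xi$ for $\xi\ne1/2$. Numerically, $\Phi(0.287)>0>\Phi(0.288)$, which gives $1.1158<\rho_*<1.1160$.

Finally, if $t\to\infty$ and $w_t/w_1\to1$, the law of $x$ under $\pi$ converges to the uniform law on $[0,2]$. Evaluating the function $H$ at $1/(1+2\xi_*)$ shows that $\limsup H(\lambda_t)\le1/\rho_*$. ∎

### A.2 Proof of Proposition 2 (optimality of the constant)

We first describe all unbiased combinations. Write $\zeta_\tau=\hat F_\tau-\mu$ for the errors.

**Lemma 1.** *Let $T$ be an unbiased combination and fix $\mu>0$. There are functions $a_\tau=a_\tau(\zeta_1,\dots,\zeta_{\tau-1})$ such that $T=\mu+\sum_\tau a_\tau\zeta_\tau$ for all $\zeta\in[-\mu,\mu]^t$. Suppose the errors are independent and finitely supported in $[-\mu,\mu]$, with mean zero and variances $\sigma_\tau^2>0$. Let $\alpha_\tau^*=\mathrm{Var}_{\rm opt}/\sigma_\tau^2$ be the oracle weights. Then $\sum_\tau\mathbb Ea_\tau=1$, and*
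$$R(T)=\sum_\tau\frac{\mathbb Ea_\tau^2}{\alpha_\tau^*}=1+\sum_\tau\frac{\mathbb E(a_\tau-\alpha_\tau^*)^2}{\alpha_\tau^*}. \tag{8}$$

*Proof.* Let $T_\tau(\zeta_1,\dots,\zeta_\tau)$ be the value of $T$ when all later errors are zero. Unbiasedness for a constant sequence gives $T_0=\mu$.

Fix a history $\zeta'\in[-\mu,\mu]^{\tau-1}$. Draw the first $\tau-1$ errors by giving its coordinates independent fair signs, and set all later errors to zero. Define a second law in the same way, except that when the history equals $\zeta'$, the error $\zeta_\tau$ has the mean-zero law on $\{u,-u'\}$, where $u,u'\in(0,\mu]$. Under both laws $T$ has mean $\mu$. Subtracting gives
$$\frac{T_\tau(\zeta',u)-T_{\tau-1}(\zeta')}{u}=\frac{T_\tau(\zeta',-u')-T_{\tau-1}(\zeta')}{-u'}.$$
As $u$ and $u'$ are arbitrary, these slopes have a common value $a_\tau(\zeta')$. Telescoping proves the representation.

For small $\eta\ne0$, multiply the probability mass function of each $\zeta_\tau$ by $1+\eta\zeta_\tau/\sigma_\tau^2$. The errors remain independent and now have mean $\eta$. Unbiasedness gives $\eta=\eta\sum_\tau\mathbb E_\eta a_\tau$. Dividing by $\eta$ and letting $\eta\to0$ yields $\sum_\tau\mathbb Ea_\tau=1$. Finally, $\mathrm{Var}[T]=\sum_\tau\sigma_\tau^2\mathbb Ea_\tau^2$, which gives (8). ∎

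To prove Proposition 2, take $\mu=\max_\tau w_\tau^{-1/2}$ and independent errors. Let $\zeta_\tau$ equal each of $\pm w_\tau^{-1/2}$ with probability $\theta\tau^{-y}/2$, and zero otherwise. As $\theta\to0$, all errors vanish with probability tending to one. By Lemma 1, the numbers $a_\tau^0=a_\tau(0,\dots,0)$ sum to one. For $y=0$ and $y=1$ respectively, $R(T)$ tends to
$$R_0=\sum_\tau\frac{(a_\tau^0)^2}{\pi_\tau},\qquad R_1=\sum_\tau\frac{(a_\tau^0)^2}{\pi_\tau x_\tau}.$$
In the notation of §A.1, Cauchy–Schwarz gives
$$\max(R_0,R_1)\ge\lambda R_0+(1-\lambda)R_1=\sum_\tau\frac{(a_\tau^0)^2}{\pi_\tau\varphi(x_\tau)}\ge\frac1H=\rho_t(w).$$
Equality requires $a_\tau^0\propto\pi_\tau\varphi(x_\tau)$. Together with Proposition 1, this proves the claim about fixed weights. The COMB weights have this form only if $(\tau+k_t)/\sqrt\tau$ is constant, which cannot hold at three values of $\tau$. ∎

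**Remark.** Take $w\equiv1$, $t$ even, and independent errors $\pm p_\tau^{-1/2}$ with fair signs. Compare $p_\tau=\tau$ with $p_\tau=\min(\tau,t/2)$. The sum $\sum_{\tau\le t/2}\mathbb Ea_\tau$ is the same in both cases, while the oracle mass on these steps tends to $1/4$ and $1/3$. By (8) and Cauchy–Schwarz, the larger of the two ratios stays bounded away from one. So concavity does not permit $R\to1$, even with kurtosis one.

### A.3 Proof of Proposition 3 (learned weights)

Below, $c,C>0$ depend only on $r$ and $Y$ and may change between occurrences. Put $L=\log(t/\kappa)$ and $\ell_\tau=\log(t/\tau)$. For large $t/\kappa$ we have $16\kappa\le t\Delta<h$, so Algorithm 1 is well defined.

**Unbiasedness.** Each $\bar\alpha_\tau$ lies in $[0,1]$ and is $\mathcal H_{\tau-1}$-measurable. Since $b_t=1$, the weights sum to one. By (1), the estimator is unbiased and
$$\mathrm{Var}[\hat F^{\rm LRN}_{1:t}]=\mathbb E\sum_\tau\bar\alpha_\tau^2\sigma_\tau^2. \tag{9}$$

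**Lemma 2.** *For $t\Delta<\tau\le t$, the variable $U_\tau=(|\hat y_\tau-y|-3\varepsilon)_+$ satisfies $\mathbb P(U_\tau>x)\le Ce^{-cx/\delta_\tau}$ for all $x\ge0$.*

*Proof.* Here $n=\lfloor(\tau-1)/8\rfloor\ge\tau/16$. Thus (4) applies to all the steps $2n+1,\dots,8n$ used by $\hat y_\tau$. Write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal H_{2j-2}]$, and set
$$m_n=\frac vn\int_n^{2n}(2u)^{-y}du,\qquad \varepsilon'=\varepsilon+Y/n.$$
Note that $m_n/m_{2n}=2^y$. By (1) and (4),
$$e^{-\varepsilon}v(2j)^{-y}\le\mathbb E_jZ_j\le e^{\varepsilon}v(2j-1)^{-y}.$$
For $n<j\le2n$, any two points of $[2j-2,2j]$ have ratio at most $1+1/n$. This gives the first bound below. The second follows from (4) and Minkowski's inequality:
$$e^{-\varepsilon'}m_n\le\frac1n\sum_{j=n+1}^{2n}\mathbb E_jZ_j\le e^{\varepsilon'}m_n,\qquad \mathbb E_jZ_j^r\le C\kappa^{r-1}m_n^r.$$

Fix $m>0$ and put $z_j=Z_j/(n\delta_nm)$. Since $\delta_n^r=(\kappa/n)^{r-1}$, we have $\sum_j\mathbb E_jz_j^r\le C(m_n/m)^r$. The inequality $(1+z)^{-1}\le1-z+z^r$ holds for $z\ge0$, so
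$$\mathbb E_j(1+z_j)\le e^{\mathbb E_jz_j},\qquad \mathbb E_j\big[(1+z_j)^{-1}\big]\le e^{-\mathbb E_jz_j+\mathbb E_jz_j^r}.$$
By successive conditioning, each of the products
$$\prod_j(1+z_j)e^{-\mathbb E_jz_j},\qquad \prod_j(1+z_j)^{-1}e^{\mathbb E_jz_j-\mathbb E_jz_j^r}$$
has expectation at most one. The left side of (5) is non-increasing in $m$. Markov's inequality at $m=m_ne^{\pm(\varepsilon'+x)}$ therefore gives, for $0\le x\le Y$,
$$\mathbb P(\hat m_n\ge m_ne^{\varepsilon'+x})\le e^{-(1-e^{-x})/\delta_n},\qquad \mathbb P(\hat m_n\le m_ne^{-\varepsilon'-x})\le Ce^{-(e^x-1)/\delta_n}.$$

The same argument applies to $2n$. Since $2/\log2<3$, outside an event of probability at most $Ce^{-cx/\delta_n}$ we have
$$|\hat y_\tau-y|\le3(\varepsilon+Y/n+x).$$
The lemma follows from $1/n\le\delta_n\le4\delta_\tau$ and $U_\tau\le Y$. ∎

**The cost of inaccurate weights.** Put $P_\tau=w_\tau\tau^y/v$, $S_\tau=\sum_{j=\tau}^tP_j$, and $\beta_\tau=\beta_\tau(y)=P_\tau/S_\tau$. Since $P$ is non-decreasing, for $\tau\le h$ we have
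$$S_\tau\ge S_1/2,\qquad \beta_\tau\le2/t\le1/2. \tag{10}$$
For $\tau<h$, direct expansion gives
$$\frac{\bar\alpha_\tau^2}{P_\tau}+\frac{M_{\tau+1}^2}{S_{\tau+1}}=\frac{M_\tau^2}{S_\tau}\Big(1+\frac{(b_\tau-\beta_\tau)^2}{\beta_\tau(1-\beta_\tau)}\Big). \tag{11}$$

From step $h$ on, the mass $M_h$ is divided in proportion to $w_\tau\tau^{\hat y_h}$. Given $\hat y_h$, let $J,J'$ be independent indices in $\{h,\dots,t\}$ drawn with these proportions, and put $d=\hat y_h-y$. Since $J/J'\in[1/2,2]$, symmetry gives
$$\sum_{\tau\ge h}\frac{\bar\alpha_\tau^2}{P_\tau}=\frac{M_h^2}{S_h}\mathbb E_{J,J'}\big[(J/J')^d\big]\le\frac{M_h^2}{S_h}\cosh(d\log2).$$
Telescope (11), and use (10), $M_\tau\le1$ and $|d|\le Y$. This yields
$$S_1\sum_\tau\frac{\bar\alpha_\tau^2}{P_\tau}\le1+\frac8t\sum_{\tau<h}\Big(\frac{b_\tau}{\beta_\tau}-1\Big)^2+C(\hat y_h-y)^2. \tag{12}$$

**Taking expectations.** By Lemma 2, the last term has expectation at most $C(\varepsilon^2+\Delta)$. The steps $\tau\le t\Delta$ contribute at most $8\Delta$.

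For $t\Delta<\tau<h$, the identity $1/\beta_\tau(x)=\sum_{j\ge\tau}(w_j/w_\tau)(j/\tau)^x$ shows that
$$|\log(b_\tau/\beta_\tau)|\le\ell_\tau|\hat y_\tau-y|\le\ell_\tau\max(6\varepsilon,2U_\tau).$$
Hence
$$(b_\tau/\beta_\tau-1)^2\le(e^{6\varepsilon\ell_\tau}-1)^2+(e^{2\ell_\tau U_\tau}-1)^2.$$
For the first term, $\varepsilon\le1/24$ gives
$$\frac1t\sum_{\tau\le t}(e^{6\varepsilon\ell_\tau}-1)^2\le36\varepsilon^2\int_0^1u^{-1/2}\log^2u\,du\le C\varepsilon^2.$$

For the second term, note that $\tau>t\Delta$ implies
$$\ell_\tau\delta_\tau\le\begin{cases}Le^{-\gamma(1-2\gamma)L},&r<2,\\ L^{-1/2},&r=2.\end{cases}$$
Both bounds tend to zero as $t/\kappa\to\infty$. So for large $t/\kappa$, Lemma 2 gives
$$\mathbb E(e^{2\ell_\tau U_\tau}-1)^2\le4\ell_\tau^2\,\mathbb E[U_\tau^2e^{4\ell_\tau U_\tau}]\le C\ell_\tau^2\delta_\tau^2.$$
Moreover,
$$\frac1t\sum_{t\Delta<\tau\le t}\ell_\tau^2\delta_\tau^2\le\begin{cases}(\kappa/t)^{2\gamma}\int_0^1u^{-2\gamma}\log^2u\,du,&r<2,\\ (\kappa/t)L^2(1+L),&r=2,\end{cases}$$
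which is at most $C\Delta$ in both cases. Combining these bounds with (4), (9) and (12),
$$\mathrm{Var}[\hat F^{\rm LRN}_{1:t}]\le\frac{e^\varepsilon}{S_1}\big(1+C(\varepsilon^2+\Delta)\big).$$

It remains to bound the oracle variance. For $\tau>t\Delta/8$, we have $1/\mathrm{Var}[\hat F_\tau]\le e^\varepsilon P_\tau$. For each earlier step,
$$1/\mathrm{Var}[\hat F_\tau]\le e^\varepsilon w_\tau t^y/v\le e^\varepsilon2^YP_h\le CS_1/t.$$
Thus $1/\mathrm{Var}_{\rm opt}\le e^\varepsilon S_1(1+C\Delta)$. Multiplying the two bounds completes the proof. ∎

### A.4 Proof of Proposition 4 (optimality of the rate)

Constants now depend only on $r$, and $L$ and $\ell_\tau$ are as in §A.3. The oracle weights are $\alpha_\tau^*(y)=w_\tau\tau^y/\sum_jw_jj^y$. They are non-decreasing in $\tau$, so Chebyshev's sum inequality gives $\sum_j\alpha_j^*\log j\ge t^{-1}\log t!\ge\log t-1$. Using also $w_t\le4w_1$, we obtain
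$$\partial_y\log\alpha_\tau^*\le1-\ell_\tau,\qquad \frac{(\tau/t)^y}{4t}\le\alpha_\tau^*\le\frac1{t-\tau+1}. \tag{13}$$
In each construction below, the errors are independent and have fair signs. We fix one $\mu$ larger than all their magnitudes, so the functions $a_\tau$ of Lemma 1 are the same for all the laws being compared.

**Case $1<r<2$.** Under $\mathbb P_0$, let $w_\tau\zeta_\tau^2=1$. This satisfies (4) with exponent zero. For $y\in(0,1]$ to be chosen, put
$$d_\tau=(t/\tau)^y-1,\qquad K=\frac1{1-4^{-\gamma}},\qquad \theta_\tau=\frac1\kappa\Big(\frac{Kd_\tau}{1+d_\tau}\Big)^{1/\gamma}.$$
Since $d_\tau/(1+d_\tau)\le y\ell_\tau$,
$$\sum_\tau\theta_\tau\le(Ky)^{1/\gamma}\,\frac t\kappa\int_0^1\log^{1/\gamma}(1/u)\,du.$$
Choose $y=c(\kappa/t)^\gamma$, with $c$ small enough that this sum is at most $1/2$.

Under $\mathbb P_1$, let $w_\tau\zeta_\tau^2=1+d_\tau B_\tau/\theta_\tau$ for $\tau<t$, where $B_\tau$ is Bernoulli$(\theta_\tau)$, and let $w_t\zeta_t^2=1$. Then $w_\tau\sigma_\tau^2=(t/\tau)^y$. Since $\kappa\ge4$,
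$$\|w_\tau\zeta_\tau^2\|_r\le1+d_\tau\theta_\tau^{-\gamma}=1+\frac{\kappa^\gamma(1+d_\tau)}K\le\kappa^\gamma(1+d_\tau)\qquad(\tau<t).$$
So $\mathbb P_1$ satisfies (4) with exponent $y$.

All the $B_\tau$ vanish with probability at least $1/2$, so $\mathbb P_1\ge\mathbb P_0/2$ as measures. For $\tau\le t/e^2$, (13) gives $\alpha_\tau^*(y)\le e^{-y}\alpha_\tau^*(0)$. Let $R_i$ be the ratio under $\mathbb P_i$. By (8),
$$
\begin{aligned}
(R_0-1)+2(R_1-1)&\ge\sum_{\tau\le t/e^2}\frac{\mathbb E_0\big[(a_\tau-\alpha_\tau^*(0))^2+(a_\tau-\alpha_\tau^*(y))^2\big]}{\alpha_\tau^*(0)}\\
&\ge\frac{(1-e^{-y})^2}{2}\sum_{\tau\le t/e^2}\alpha_\tau^*(0)\ \ge\ cy^2.
\end{aligned}
$$
One of the two ratios is therefore at least $1+c\Delta$.

**Case $r=2$.** Assume $L\ge8$. For $(y,z)\in[0,1/(4L)]\times[0,1/4]$, let $w_\tau\zeta_\tau^2$ be Bernoulli with parameter
$$\theta_\tau=\kappa^{-1}e^z(t/\tau)^y.$$
Since $\kappa\ge4$ and $y\le1/32$,
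$$\kappa^{-1}\le\theta_\tau\le e^{1/2}\kappa^{-1}(\kappa/\tau)^y\le1/2. \tag{14}$$
The kurtosis is $1/\theta_\tau\le\kappa$, so (4) holds. Give $y$ and $z$ independent priors, obtained by rescaling the density $2\sin^2(\pi u)$ on $[0,1]$ to their intervals. Let $\bar{\mathbb E}$ average over both the prior and the data.

Fix an integer $\tau\in[\kappa L^2,\sqrt{\kappa t}]$, so that $L/2\le\ell_\tau\le L$. Consider the directional derivative $D=\partial_y-\ell_\tau\partial_z$, which satisfies $D\log\theta_j=\log(\tau/j)$. By (14), the Fisher information of $\zeta_1,\dots,\zeta_{\tau-1}$ in this direction is
$$\sum_{j<\tau}\frac{\theta_j}{1-\theta_j}\log^2\frac\tau j\le\frac4\kappa\sum_{j<\tau}\Big(\frac\tau j\Big)^{1/2}\log^2\frac\tau j\le\frac{64\tau}\kappa.$$
The information of the prior in this direction is at most $C(L^2+\ell_\tau^2)\le C\tau/\kappa$.

Let $Q$ be the joint density of $(y,z,\zeta_1,\dots,\zeta_{\tau-1})$. The data score has conditional mean zero, so the two informations add and $\bar{\mathbb E}(D\log Q)^2\le C\tau/\kappa$. The prior vanishes on the boundary, and $a_\tau$ depends only on these errors. Integration by parts therefore gives
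$$\bar{\mathbb E}\big[(a_\tau-\alpha_\tau^*)D\log Q\big]=\bar{\mathbb E}[\partial_y\alpha_\tau^*].$$
By (13), we have $1/(6t)\le\alpha_\tau^*\le2/t$ and $\partial_y\alpha_\tau^*\le-L/(16t)$. Cauchy–Schwarz now yields the van Trees bound
$$\bar{\mathbb E}(a_\tau-\alpha_\tau^*)^2\ge\frac{c\kappa L^2}{t^2\tau}.$$
Average (8) over the prior and sum over these values of $\tau$. For large $L$,
$$\sup_{y,z}R(T)-1\ge\frac{c\kappa L^2}{t}\sum_{\kappa L^2\le\tau\le\kappa e^{L/2}}\frac1\tau\ge\frac{c\kappa L^2}{t}\Big(\frac L2-2\log L-1\Big)\ge c\Delta.$$
Decreasing $c$ gives a law for which the stated bound holds. ∎
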